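# Tight Performance Bounds for Incentive-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive-aware federated learning (IAFL; Wu et al., 2024), each client averages a random subset of the uploaded updates and is occasionally reset to a reference model. Larger contributions earn larger subsets. The known guarantee assumes bounded gradients, charges every client at order $1/T$ for anyone's shortfall, and has no matching lower bound. For smooth, strongly convex losses and a $1/t$ learning rate, we determine the worst-case mean squared error of each client up to absolute constants, for every profile of contributions and without bounded gradients. At a constant recovery rate, client contributions enter only at order $1/T^2$, and a fully aggregated reference model gives every client a linear speedup. The harm that clients do to one another is captured by the root of one scalar equation. We also find how quickly the recovery rate may decay, and show that without recovery every client who receives only part of the updates converges to its standalone optimum.

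## 1 Introduction

Federated learning (FL) depends on clients who pay for their own data and computation. Wu et al. (2024) proposed to compensate them with better models during training. In their IAFL algorithm, a client's contribution determines how many uploaded updates it may average. With probability $q$ per iteration, the client receives a reference model instead. Their main result (Theorem 2) bounds each client's loss after $T$ iterations. The bound worsens when other clients contribute little, an effect they call *error propagation*.

An upper bound cannot tell whether such an effect belongs to the algorithm or to its analysis. *How much does a client really lose from its own shortfall, and how much from the shortfall of others?* We answer with matching upper and lower bounds. For constant $q$, both losses have order $1/T^2$, a full power of $T$ below the known bound. Propagation is quadratic in the fraction of free riders until that fraction reaches the inverse condition number, and linear afterwards.

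Recovery gives the reference model away, so a server would like to use it sparingly. *How rare can recovery be?* The answer depends on the rule that a client's subset always contains its own update. With this rule, the rate $1/T$ requires order $\sqrt T$ recoveries per client. With uniformly drawn subsets, order $\log T$ suffices.

In summary, we identify the bias caused by this rule (Section 4), prove an improved performance bound (Section 5.1), show that it is tight (Section 5.2), and derive its consequences for recovery and incentives (Section 5.3).

## 2 Related works

**Training-time model rewards.** Xu et al. (2021) and Kong et al. (2022) vary the aggregate sent to each client. Lin et al. (2023) combine differentiated rewards with asymptotic equality. The closest work is Wu et al. (2024), to whom the algorithm and the recovery idea are due. Tastan et al. (2025) point out that recovery helps free riders and that differing client models may destabilize training, and they propose subnetwork rewards instead. Maleki et al. (2026) analyze federated averaging with strategically chosen sample sizes. We know of no later improvement of the IAFL bound and no lower bound for IAFL.

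**Analysis of local SGD.** Our upper bound tracks deviations from a central sequence and measures heterogeneity at the optimum, as in the local SGD literature (Stich, 2019; Koloskova et al., 2020). It also uses the three-point inequality employed by Karimireddy et al. (2020). Our lower bound builds on the observation that piecewise quadratic losses turn noise into bias (Woodworth et al., 2020; Glasgow et al., 2022). Patel et al. (2024; 2026) give further bounds. In local SGD all clients restart each iteration from one model, and we claim no novelty for that special case. The new element here is the sharp dependence on unequal rewards and on the recovery schedule.

## 3 Notations and backgrounds

There are $N\ge2$ clients with losses $F_m:\mathbb R^d\to\mathbb R$. A bar or $\operatorname{avg}_m$ denotes the average over $m\in[N]$. The global loss $F=\operatorname{avg}_mF_m$ has minimizer $\theta^*$ and minimum $F^*$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

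**Assumption 1.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 2.** Given the past, stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

Let $\zeta\ge\max_m|\nabla F_m(\theta^*)|$, and let $\tau$ be the number of local steps. Define
$$s^2=\sigma^2/\tau,\qquad V=\zeta^2+s^2,\qquad \iota=\mathbf 1\{\tau>1\}.$$

## 4 Incentive-aware federated learning

### 4.1 The algorithm

Client $m$ holds a model $\theta_{m,t}$, and the server holds a reference model $r_t$. Index $0$ refers to the reference. Iteration $t=0,1,\dots$ proceeds as follows.

1. Client $m$ runs $\tau$ SGD steps with learning rate $\eta_t$, visiting $\theta^1_{m,t}=\theta_{m,t},\dots,\theta^{\tau+1}_{m,t}$. It uploads $g_{m,t}=\theta^{\tau+1}_{m,t}-\theta_{m,t}$.
2. The server independently draws sets $S_{i,t}\subseteq[N]$ of sizes $k_{i,t}$ for $0\le i\le N$. The set $S_{0,t}$ is uniform. For $i\ge1$, the set $S_{i,t}$ is uniform among those containing $i$.
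3. The server sets $r_{t+1}=r_t+k_{0,t}^{-1}\sum_{m\in S_{0,t}}g_{m,t}$.
4. Independently with probability $q_t$, client $i$ recovers: $\theta_{i,t+1}=r_{t+1}$. Otherwise $\theta_{i,t+1}=\theta_{i,t}+k_{i,t}^{-1}\sum_{m\in S_{i,t}}g_{m,t}$.

For constant $q_t$, this is Algorithm 1 of Wu et al. (2024), with induced reward rates $\gamma'_{i,t}=k_{i,t}/N$. We also study *uniform IAFL*, in which every $S_{i,t}$ is uniform among all sets of its size. Put $\omega=1$ for IAFL and $\omega=0$ for uniform IAFL.

The sizes may depend on earlier iterations in any way, subject to deterministic floors $k_{i,t}\ge k_i\ge1$. Define the *shortfalls*
$$b_i=b(k_i),\qquad b(k)=\frac{N-k}{k(N-1)}\in[0,1].$$

### 4.2 The bias of the reward

**Proposition 1.** *Let $u_1,\dots,u_N$ be vectors and $v=\operatorname{avg}_m|u_m-\bar u|^2$. Their average over a uniform $k$-set has mean $\bar u$ and variance $b(k)v$. Their average over a uniform $k$-set containing $i$ has mean $\bar u+b(k)(u_i-\bar u)$ and variance at most $2b(k)v$.*

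The proof is in Appendix A.1. Appendix D of Wu et al. (2024) treats the expected rewards of all clients as equal. By Proposition 1, this holds for uniform IAFL but fails in general for IAFL. Our proofs account for the bias and use none of their lemmas.

## 5 Theoretical analysis

### 5.1 Performance guarantee

Let $n_t=t+\alpha$, and let $C_0$ be a sufficiently large absolute constant. A schedule is *admissible* if
$$\eta_t=\frac{16}{\mu\tau n_t},\quad q_t\in(0,1]\text{ is nonincreasing},\quad n_tq_t\text{ is nondecreasing},\quad \alpha q_0\ge C_0\kappa .$$
This allows $q_t\propto n_t^{-a}$ for every $a\in[0,1]$. Define
$$V_0=\frac{s^2}{N}+b_0V,\qquad \psi_{m,t}^2=\frac{\omega b_m^2\zeta^2}{q_t^2}+\frac{b_mV}{q_t}+\iota V .$$
The *propagation level* $\Lambda_t$ is the positive root of
$$\Lambda_t^2=\frac\kappa N\sum_{m=1}^N\psi_{m,t}\min\{\psi_{m,t},\Lambda_t\}. \tag{1}$$
We set $\Lambda_t=0$ if all $\psi_{m,t}$ vanish. Dividing (1) by $\Lambda_t^2$ shows that the root is unique, and that it is nondecreasing and homogeneous of degree one in $(\psi_{m,t})_m$.

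**Theorem 1 (Performance bound).** *Let Assumptions 1–2 hold and let the schedule be admissible. Suppose that all initial models, possibly random and different, have mean squared distance at most $\Delta_0$ from $\theta^*$. For $\omega\in\{0,1\}$, every client $i$ and every $T\ge0$,*
$$\frac2L\big(\mathbb EF(\theta_{i,T})-F^*\big)\le\|\theta_{i,T}-\theta^*\|^2\lesssim\Big(\frac{\alpha}{n_T}\Big)^4\Delta_0+\frac{V_0}{\mu^2n_T}+\frac{\psi_{i,T}^2+\Lambda_T^2}{\mu^2n_T^2}. \tag{2}$$

The proof is in Appendix B. For constant $q$ and a smaller $\alpha$, one can apply the theorem from the first iteration with $n_tq\ge C_0\kappa$. Only the term of order $T^{-4}$ changes. If $\zeta$ is chosen to be at least $s$, the sizes may also depend on the current uploads.

**Comparison with the known bound.** Take constant sizes and a constant $q\le1/2$. Wu et al. (2024) assume that stochastic gradients have second moment at most $G^2$. For large $T$, the loss bound in their Theorem 2 is at least of order
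$$\frac{L\tau G^2}{\mu^2T}\Big(1+\frac{N(b_i+\bar b+b_0)}{q}\Big).$$
Theorem 1 replaces this by a constant times $LV_0/(\mu^2T)$, plus $O(T^{-2})$. The leading term contains neither $G$, nor $q$, nor any client shortfall. With $k_0=N$, it is $L\sigma^2/(\mu^2N\tau T)$ for every client.

**Error propagation.** The other clients enter (2) only through $\Lambda_T$. For example, let $\tau=1$, let a fraction $a$ of the clients have $k_m=1$, and let the rest have $k_m=N$. Writing $\psi$ for the free riders' value, (1) gives
$$\Lambda_T^2=\psi^2\min\{\kappa a,(\kappa a)^2\}.$$
The behavior changes at $a=1/\kappa$.

### 5.2 Tightness

**Theorem 2 (Matching lower bound).** *Let the schedule be admissible with $q_0\le1/16$. Let $N$ be even, $\kappa\ge C_0$ and $T\ge3\alpha$. Fix any $\omega,\tau,\sigma,\zeta$, any constant sizes $k_0,\dots,k_N$, and any client $i$. There is a two-dimensional problem with these parameters, satisfying Assumptions 1–2, such that starting all models at $\theta^*$ gives*
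$$\|\theta_{i,T}-\theta^*\|^2\gtrsim\frac{V_0}{\mu^2n_T}+\frac{\psi_{i,T}^2+\Lambda_T^2}{\mu^2n_T^2}.$$

The proof is in Appendix C.1. Apart from its initialization term, the distance bound in (2) is therefore sharp in all parameters at once, for each contribution profile.

Converting distance to loss can cost a factor $\kappa$. This factor disappears if we average the loss over the later iterations $I_T=\{t:n_T/2\le n_t<n_T\}$.

**Corollary 1 (Training-time loss).** *In Theorem 1, suppose that all models start at one point, $\alpha q_0\ge C_0\kappa^{3/2}$ and $T\ge7\alpha$. Then*
$$\frac1{|I_T|}\sum_{t\in I_T}\big(\mathbb EF(\theta_{i,t})-F^*\big)\lesssim\mu\Big(\frac\alpha{n_T}\Big)^4\Delta_0+\frac{V_0}{\mu n_T}+\frac{\kappa\psi_{i,T}^2+\Lambda_T^2}{\mu n_T^2}.$$
*Under the further hypotheses of Theorem 2, some problem with $\Delta_0=0$ attains this bound up to an absolute constant.*

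The proof is in Appendix C.2.

### 5.3 Recovery and incentives

**Corollary 2 (Recovery thresholds).** *In the setting of Theorem 2, let $\sigma,\zeta>0$ and let some client have $k_m<N$. With all other parameters fixed, the worst-case mean squared error of every client as $T\to\infty$ is*
$$\Theta\big(T^{-1}+(Tq_T)^{-2}\big)\ \text{ for IAFL},\qquad \Theta(T^{-1})\ \text{ for uniform IAFL}.$$

The proof is in Appendix C.2. Among admissible schedules, the worst-case error of IAFL vanishes exactly when $Tq_T\to\infty$. It is $O(1/T)$ exactly when $q_T=\Omega(T^{-1/2})$, which costs $\Omega(\sqrt T)$ expected recoveries per client.

Uniform IAFL can use $q_t=C_0\kappa/n_t$, which costs $O(\kappa\log T)$ recoveries. With that schedule, the term $b_iV/q_T$ also makes a client's own contribution count at the leading order $1/T$.

For $q=0$, the bound in Theorem 1 of Wu et al. (2024) grows with $T$. We identify the actual limit.

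**Theorem 3 (No recovery).** *Let Assumptions 1–2 hold. Run IAFL from a common point with $q_t=0$, constant sizes, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Let $\mathcal C=\{m\in[N]:k_m=N\}$. Then, in mean square,*
$$\theta_{i,t}\to\arg\min F_i\quad(i\notin\mathcal C),\qquad \theta_{i,t}\to\arg\min\sum_{m\in\mathcal C}F_m\quad(i\in\mathcal C).$$

The proof is in Appendix D. A client who misses even one update per iteration ends with the model it would have learned alone.

Finally, uniform sampling makes the actual loss monotone in the contributions for least-squares problems.

**Proposition 2 (Exact monotonicity).** *Consider uniform IAFL with deterministic sizes. Suppose that mini-batches are drawn independently of all else and that each mini-batch gradient is affine in $\theta$. For every convex $\Phi\ge0$ and all $i,j,t,T$, the value $\mathbb E\Phi(\theta_{j,T})$ is nonincreasing in $k_{i,t}$. For IAFL this can fail, even with $j=i$ and $\Phi=F$.*

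The proof is in Appendix A.2.

## 6 Conclusion & discussion

The worst-case error of an IAFL client has three parts: the variance of the reference model, the client's own deviation, and the propagation level (1). The forced inclusion of a client's own update explains both the $\sqrt T$ recovery threshold and the return to standalone training without recovery.

Our lower bound concerns the stated learning rate, and we do not claim that the initialization term or the condition on $\alpha$ is optimal. The loss of the last iterate is determined only within a factor $\kappa$. Like Wu et al. (2024), we evaluate the model that the protocol assigns. A strategic client could instead store a recovered reference model, and incentives that withstand such behavior need a separate analysis.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Two distinct draws without replacement have centered inner product with mean $-v/(N-1)$. This gives the first claim.

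If the set contains $i$, the mean is
$$\frac{u_i}k+\frac{k-1}{k}\cdot\frac{N\bar u-u_i}{N-1}=\bar u+b(k)(u_i-\bar u).$$
The variance is zero for $k\in\{1,N\}$. Otherwise apply the first claim to the other $N-1$ vectors, whose empirical variance is at most $Nv/(N-1)$. The variance is at most
$$\Big(\frac{k-1}k\Big)^2\frac{N-k}{(k-1)(N-2)}\cdot\frac{Nv}{N-1}=\frac{(k-1)N}{k(N-2)}\,b(k)v\le2b(k)v.\qquad\square$$

### A.2 Proof of Proposition 2

Condition on all randomness except $S_{i,t}$. Later iterations are then affine maps, so $\theta_{j,T}$ is an affine function of the average upload over $S_{i,t}$. Obtain a uniform $k$-set by deleting a random element from a uniform $(k+1)$-set. Given the larger set, the average over the smaller set has mean equal to the average over the larger one. Jensen's inequality proves the claim.

For IAFL, take $N=2$, $\tau=1$, $\sigma=0$, $F_1=L\theta^2/2$ and $F_2=\mu\theta^2/2$, with $L>\mu$. Start at $1$, with $\eta_0<1/L$ and $q_0<1$. Without recovery, client 1 reaches $1-\eta_0L$ if $k_{1,0}=1$, and the worse point $1-\eta_0(L+\mu)/2$ if $k_{1,0}=2$. The reference $r_1$ is unaffected. $\square$

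## B Proof of the performance bound

Translate so that $\theta^*=0$. We omit the index $t$ when no confusion arises. In Appendices B and C, $c$ and $C$ denote positive absolute constants. Put
$$h_t=\tau\eta_t=\frac{16}{\mu n_t},\quad z_m=\nabla F_m(0),\quad G_m^j=\nabla F_m(\theta_m^j)-z_m,\quad G_m=\frac1\tau\sum_{j=1}^\tau G_m^j.$$
Then $g_m=-hU_m$ with $U_m=z_m+G_m+e_m$, where $e_m$ is the average of the $\tau$ gradient noises. These noises are orthogonal martingale differences, so $\|e_m\|^2\le s^2$ and $\|\bar e\|^2\le s^2/N$. Also $\bar z=0$.

Let $f_m(\theta)=F_m(\theta)-F_m(0)-\langle z_m,\theta\rangle$, and define
$$R=\|r\|^2,\qquad p_m=\mathbb Ef_m(r)\le LR/2,\qquad P=\bar p=\mathbb EF(r)-F^*\ge\mu R/2,$$
$$D_m=\|\theta_m-r\|^2,\qquad\hat D_m=\max_{j\le\tau}\|\theta_m^j-r\|^2,\qquad Y_m=\max_{j\le\tau}\|G_m^j\|^2.$$
We compare these with the deterministic scales
$$B_t^2=\Big(\frac\alpha{n_t}\Big)^4\Delta_0+\frac{h_tV_0}\mu+h_t^2\Lambda_t^2,\qquad\phi_{m,t}^2=h_t^2\Big(\psi_{m,t}^2+\frac{b_0V}{q_t}\Big),\qquad\rho_t=\frac{Lh_t}{q_t}.$$
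The sequences $n_t^4B_t^2$ and $n_t^2\phi_{m,t}^2$ are nondecreasing, and $\rho_t$ is nonincreasing. Put $\rho=\rho_0\le16/C_0$. Then $Lh_t\le\rho$, and we may take $\rho$ below any fixed absolute constant.

### B.1 Proof of Theorem 1

We use four lemmas, proved in Appendix B.2.

**Lemma B.1.** *For every $u\ge0$:*

- *(a) $\kappa\operatorname{avg}_m\min\{\phi_m^2,\phi_mu\}\le B^2+Bu$;*
- *(b) $\bar\psi\le2\Lambda/\sqrt\kappa$ and $\phi_m\le h\psi_m+B/\sqrt\kappa$, hence $\bar\phi\le3B/\sqrt\kappa$;*
- *(c) $L^2\phi_m^2\le\rho^2(\zeta^2+3qV)$.*

**Lemma B.2.** *Let $u_{t+1}\le(1-\lambda_t)u_t+\lambda_ta_t$, where $8/n_t\le\lambda_t\le1$, $a_t\ge0$, and $n_t^4a_t$ is nondecreasing. If $u_0\le2a_0$, then $u_t\le2a_t$ for all $t$.*

**Lemma B.3.** *There are absolute constants $K,C_1$ such that $X_m=(D_m-K\phi_m^2)_+$ and $Z_m=X_m+p_m/L$ satisfy*
$$\hat D_m\lesssim\phi_m^2+X_m+\rho^2p_m/L,\qquad Y_m\lesssim L^2(Z_m+\phi_m^2), \tag{3}$$
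$$X_{i,t+1}\le(1-q/2)X_i+C_1q\rho^2(Z_i+\bar Z). \tag{4}$$

**Lemma B.4.** *For an absolute constant $C_2$,*
$$R_{t+1}\le R-\tfrac32hP+C_2hL\bar X+C\mu hB^2.$$

**Step 1: The reference model.** Averaging (4) gives, for small $\rho$,
$$\bar X_{t+1}\le(1-q/4)\bar X+2C_1q\rho^2P/L.$$
Let $\Xi_t=R_t+8C_2\rho_t\bar X_t$. Since $\rho_{t+1}\le\rho_t$ and $\rho_tq=hL$, Lemma B.4 yields, for small $\rho$,
$$\Xi_{t+1}\le\Xi_t-hP-C_2hL\bar X+C\mu hB^2. \tag{5}$$
As $P\ge\mu R/2$ and $q\ge4\mu h$, the right side is at most $(1-\mu h/2)\Xi_t+C\mu hB^2$. We have $\mu h/2=8/n_t$ and $\Xi_0\lesssim\Delta_0$. Lemma B.2 therefore gives
$$R_t\le\Xi_t\lesssim B_t^2. \tag{6}$$

**Step 2: The clients.** Let $X^*=\max_mX_m$. Since $Z_i+\bar Z\le2X^*+R$, (4) and (6) give
$$X^*_{t+1}\le(1-q/4)X_t^*+Cq\rho^2B_t^2.$$
By Lemma B.2,
$$X_t^*\lesssim\rho^2B_t^2+(\alpha/n_t)^4\max_mD_{m,0}\lesssim B_t^2.$$
Hence $\|\theta_{i,t}\|^2\lesssim R+\phi_i^2+X_i\lesssim B^2+h^2\psi_i^2$. This is the second inequality of (2). The first follows from smoothness. $\square$

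For later use, put $\varepsilon=\rho+\kappa^{-1/2}$. If all models start at one point, then $D_{m,0}=0$. In that case Step 2, (3) and Lemma B.1(b) give
$$\hat D_m^{1/2}\lesssim h\psi_m+\varepsilon B,\qquad\operatorname{avg}_m\hat D_m^{1/2}\lesssim\varepsilon B. \tag{7}$$

### B.2 Deferred proofs of lemmas

**Proof of Lemma B.1.** First note that
$$\kappa h^2b_0V/q=\rho_thb_0V/\mu\le hV_0/\mu. \tag{8}$$
This proves (a) and (b) when $\Lambda=0$, so assume $\Lambda>0$.

For (a), the map $D\mapsto\min\{D,u\sqrt D\}$ is concave and vanishes at zero, so it is subadditive. Thus
$$\min\{\phi_m^2,\phi_mu\}\le\Big(1+\frac u{h\Lambda}\Big)h^2\psi_m\min\{\psi_m,\Lambda\}+\frac{h^2b_0V}q.$$
Average over $m$ and use (1) and (8).

For (b), let $a_m=\psi_m/\Lambda$, so that $\operatorname{avg}_ma_m\min\{a_m,1\}=1/\kappa$. Entries with $a_m\ge1$ contribute at most $1/\kappa$ to $\bar a$. The others contribute at most $\kappa^{-1/2}$, by Cauchy–Schwarz. The bound on $\phi_m$ follows from (8).

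Part (c) follows from $Lh\le\rho q$ and $b_m,b_0,q\le1$. $\square$

**Proof of Lemma B.2.** We have $a_{t+1}\ge(1-4/n_t)a_t\ge(1-\lambda_t/2)a_t$. If $u_t\le2a_t$, then $u_{t+1}\le(2-\lambda_t)a_t\le2a_{t+1}$. $\square$

**Proof of Lemma B.3.** Until $K$ is fixed, the hidden constants below do not depend on it.

*Local steps.* The inequality $|\nabla f_m|^2\le2Lf_m$ gives $Y_m\le4Lp_m+2L^2\hat D_m$. Summing the local steps gives $\hat D_m\le2D_m+6\iota h^2(V+Y_m)$. Since $hL\le\rho$ is small and $\iota h^2V\le\phi_m^2$,
$$\hat D_m\lesssim(K+1)\phi_m^2+X_m+\rho^2p_m/L,\qquad Y_m\lesssim L^2Z_m+(K+1)L^2\phi_m^2.$$
This gives (3) once $K$ is fixed. If $(K+1)\rho^2\le1$, Lemma B.1(c) also gives
$$Y_m\lesssim L^2Z_m+\zeta^2+qV. \tag{9}$$

*One iteration.* Let $d_i=\theta_i-r$ and $a=\omega b(k_{i,t})\le\omega b_i$. By Proposition 1, the next deviation is zero with probability $q$, and otherwise equals
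$$d_i-h\big[a(U_i-\bar U)+\nu_i-\nu_0\big].$$
The sampling errors $\nu_i,\nu_0$ are centered given the past and the uploads, and $\|\nu_m\|^2\le6b_m(V+\bar Y)$ for $0\le m\le N$.

Expand the square. The term $\mathbb E[a\langle d_i,e_i-\bar e\rangle]$ vanishes because $a$ is determined by the past. (If $s\le\zeta$, it can instead be bounded together with the $z_i$ term, so $a$ may then depend on the uploads.) Young's inequality bounds the remaining cross term by
$$\tfrac q2D_i+Ch^2\omega b_i^2(\zeta^2+Y_i+\bar Y)/q.$$
Since $(1-q)(1+q/2)\le1-q/2$,
$$D_{i,t+1}\le(1-\tfrac q2)D_i+Ch^2\Big[\frac{\omega b_i^2}q(\zeta^2+Y_i+\bar Y)+(b_i+b_0)(V+\bar Y)\Big].$$
Insert (9) and use $h^2L^2\le\rho^2q^2$. For an absolute $C_1$ independent of $K$,
$$D_{i,t+1}\le(1-\tfrac q2)D_i+C_1q\phi_i^2+C_1q\rho^2(Z_i+\bar Z).$$

*Subtracting the scale.* We have $\phi_{i,t+1}^2\ge(1-2/n_t)\phi_i^2\ge(1-q/4)\phi_i^2$. Fix $K=4C_1$, and then take $\rho$ small enough that $(K+1)\rho^2\le1$. It follows that
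$$D_{i,t+1}-K\phi_{i,t+1}^2\le(1-\tfrac q2)(D_i-K\phi_i^2)+C_1q\rho^2(Z_i+\bar Z).$$
Taking positive parts proves (4). $\square$

**Proof of Lemma B.4.** From $r_{t+1}=r-h(\bar G+\bar e+\nu_0)$,
$$R_{t+1}\le R-2h\mathbb E\langle r,\bar G\rangle+h^2\big(2\|\bar G\|^2+2s^2/N+\|\nu_0\|^2\big). \tag{10}$$

We claim that for all vectors $r,d$,
$$\langle r,\nabla f_m(r+d)\rangle\ge f_m(r)-L\min\{|d|^2,|r||d|\}.$$
For the first entry of the minimum, put $x=r+d$. Combine $f_m(0)\ge f_m(x)-\langle\nabla f_m(x),x\rangle$ with $f_m(r)\le f_m(x)-\langle\nabla f_m(x),d\rangle+L|d|^2/2$. For the second entry, use $\langle r,\nabla f_m(r)\rangle\ge f_m(r)$ and the Lipschitz continuity of $\nabla f_m$.

By this claim, (3), subadditivity and Lemma B.1(a),
$$\begin{aligned}\mathbb E\langle r,\bar G\rangle&\ge P-L\operatorname{avg}_m\min\{\hat D_m,(R\hat D_m)^{1/2}\}\\&\ge P-C\big[\mu B^2+\mu B\sqrt R+L\bar X+\rho^2P\big].\end{aligned}$$
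By (3) and Lemma B.1(b),
$$\|\bar G\|^2\le\big(\operatorname{avg}_mY_m^{1/2}\big)^2\lesssim L^2\bar Z+L\mu B^2.$$
By (9), $s^2/N+\|\nu_0\|^2\lesssim V_0+L^2\bar Z$. The last term of (10) is therefore at most $Ch[\mu B^2+\rho(P+L\bar X)]$.

Finally, Young's inequality and $P\ge\mu R/2$ give $C\mu B\sqrt R\le P/4+C'\mu B^2$, with $C'$ absolute. Substituting into (10) and taking $\rho$ small proves the lemma. $\square$

## C Proof of tightness

### C.1 Proof of Theorem 2

Here $n,h,q,\psi_m,\Lambda,B$ without a time index denote their values at $T$. Since $\Delta_0=0$, we have $B^2=hV_0/\mu+h^2\Lambda^2$. We must find a problem on which $\|\theta_{i,T}\|\gtrsim B+h\psi_i$.

Let $J=\{t:n/4\le n_t<n\}$ and $\ell=\lfloor1/(8q)\rfloor\ge2$. On $J$, all the scales above are within absolute factors of their values at $T$, and $q\le q_t\le4q$. A *block* is a run of $\ell$ consecutive iterations in $J$. During a block, a given client has no recovery with probability at least $1/2$. Each $t\in I_T\cup\{T\}$ is immediately preceded by a block.

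Put $\pi_t=\prod_{t<l<T}(1-\mu h_l)$. Since $\mu h_l=16/n_l$, and by Lemma B.2,
$$\pi_t\gtrsim1\quad(t\in J),\qquad\sum_{t<T}\pi_t\mu h_tB_t\le2B. \tag{11}$$

All our problems have $\theta=(x,y)$ and $z_m=(0,\pm\zeta)$, with each sign used $N/2$ times. The gradient noise is independent $\mathcal N(0,\sigma^2)$ in the $y$-coordinate. We identify $z_m$ and $e_{m,t}$ with their $y$-coordinates.

Let $u_{m,t}$ be the average of $z_l+e_{l,t}$ over $l\in S_{m,t}$. These variables are independent across $t$ and independent of the recoveries. For a block and $m\in[N]$, put
$$Q_m=\sum_{t\in\text{block}}h_tu_{m,t},\qquad\psi_m^\circ=(\psi_m^2-\iota V)^{1/2}.$$

**Step 1: Displacement over a block.** We show that
$$\mathbb E|Q_m|\gtrsim h\psi_m^\circ. \tag{12}$$
For a uniform $k$-set $S$, the law of $|\sum_{l\in S}z_l|$ given $m\in S$ is the same for every $m$, by symmetry. It therefore equals the unconditional law. For both values of $\omega$, Proposition 1 now gives
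$$\mathbb Eu_{m,t}=\omega b_mz_m,\qquad v:=\mathbb Eu_{m,t}^2=b_m\zeta^2+s^2/k_m\ge b_mV.$$

A continuous convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Applying this to $S$ or its complement gives $\mathbb E(\sum_{l\in S}z_l)^4\le3k'^2\zeta^4$, where $k'=\min\{k,N-k\}\le2k^2b(k)$. Hence $\mathbb Eu_{m,t}^4\lesssim v^2$.

By independence, with sums over the block,
$$\mathbb EQ_m^4\lesssim(\mathbb EQ_m)^4+\Big(v\sum h_t^2\Big)^2,\qquad\mathbb EQ_m^2\ge\max\Big\{(\mathbb EQ_m)^2,\ v\sum h_t^2\Big\}.$$
Hölder's inequality yields
$$\mathbb E|Q_m|\ge\frac{(\mathbb EQ_m^2)^{3/2}}{(\mathbb EQ_m^4)^{1/2}}\gtrsim h\big(\ell\omega b_m\zeta+\sqrt{\ell b_mV}\big).$$
Since $\ell\asymp1/q$, this is (12).

**Step 2: The client's own shortfall.** We show that every problem of the above form satisfies
$$h\psi_i+\|r_T\|\lesssim\|\theta_{i,T}\|+\varepsilon B. \tag{13}$$
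Take the block preceding $T$. Let $\tilde y$ be the value that $y_{i,T}$ would take if the terms $G_m$ were deleted from the uploads during this block, with the same sets, noises and recoveries. By Proposition 1, (6) and (7),
$$\mathbb E|y_{i,T}-\tilde y|\le\sum_th_t\big(\mathbb E|G_{i,t}|+2\operatorname{avg}_m\mathbb E|G_{m,t}|\big)\lesssim\rho(h\psi_i+B).$$

Condition on the state at the start of the block. If client $i$ does not recover, then $\tilde y=a-Q_i$ for a constant $a$. Since $\mathbb E|a-Q_i|\ge\frac12\mathbb E|Q_i-\mathbb EQ_i|$,
$$\mathbb E|\tilde y|\ge\tfrac14\big(\mathbb E|Q_i|-|\mathbb EQ_i|\big).$$

If its last recovery occurs in iteration $t$ of the block, then $\tilde y$ has conditional mean $a'-\omega b_iz_i\sum_{t<l<T}h_l$. Here $a'$ is the reference's $y$-coordinate at the start of the block. These $\ell\ge2$ means are spaced at least $h\omega b_i\zeta$ apart, and each case has probability at least $q/2$. Thus
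$$\mathbb E|\tilde y|\gtrsim q\ell^2h\omega b_i\zeta\gtrsim|\mathbb EQ_i|.$$

The two bounds and (12) give $\mathbb E|\tilde y|\gtrsim h\psi_i^\circ$. Moreover, $\iota h\sqrt V\le h\bar\psi\le2\varepsilon B$. Absorbing the term $C\rho h\psi_i$ proves the bound on $h\psi_i$ in (13). The bound on $\|r_T\|$ then follows from (7).

**Step 3: The reference variance.** Take $F_m=\frac\mu2|\theta|^2+z_my$. Then
$$r^y_{t+1}=(1-\mu h_t)r_t^y-h_tu_{0,t}-\mu h_t\operatorname{avg}_{m,j}(y^j_{m,t}-r_t^y).$$
The $u_{0,t}$ are independent and centered, with variance $b_0\zeta^2+s^2/k_0\ge V_0/2$. Unrolling the recursion and using (7) and (11) gives
$$\|r_T\|\ge c\sqrt{hV_0/\mu}-C\varepsilon B. \tag{14}$$

**Step 4: Error propagation.** Assume $\Lambda>0$, since otherwise this step is not needed. For $\delta\in(0,1]$, let
$$c_m=\delta\min\{1,\ \psi_m/\Lambda+\kappa^{-1/2}\}.$$
By (1) and Lemma B.1(b),
$$c_m\ge\frac\delta{\sqrt\kappa},\qquad\operatorname{avg}_mc_m^2\le\frac{4\delta^2}\kappa,\qquad\operatorname{avg}_mc_m\psi_m\asymp\frac{\delta\Lambda}\kappa. \tag{15}$$
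No hidden constant in this step depends on $\delta$. Take
$$F_m(x,y)=\frac\mu2(x^2+y^2)+z_my+\frac L8\Big[(y-c_mx)_+^2+(-y-c_mx)_+^2\Big].$$
The last term is convex and $L/2$-smooth, and its gradient vanishes at zero. So Assumption 1 holds and $\theta^*=0$. With $w_m=(y-c_mx)_++(-y-c_mx)_+\ge0$,
$$\partial_xF_m=\mu x-\tfrac L4c_mw_m,\qquad|\partial_yF_m-z_m|\le L(|y|+w_m),\qquad|y|\le w_m+c_m|x|. \tag{16}$$
Thus movement of either sign in $y$ pushes $x$ in the same direction. Define
$$W_{m,t}=\operatorname{avg}_{j\le\tau}\mathbb Ew_m(\theta^j_{m,t}),\qquad M_{m,t}=W_{m,t}+\operatorname{avg}_{j\le\tau}\mathbb E|y^j_{m,t}|.$$

*Step 4.1: Movement within an iteration.* We claim that for $t\in J$,
$$\iota h\sqrt V+\mathbb E|y_{m,t}|\lesssim M_{m,t}. \tag{17}$$
This is immediate for $\tau=1$. Otherwise let $\tau'=\lfloor\tau/2\rfloor$ and $j\le\tau'$. The difference $y^j_{m,t}-y^{j+\tau'}_{m,t}$ is a $\mathcal N(\eta_t\tau'z_m,\eta_t^2\tau'\sigma^2)$ variable plus a remainder. By (16), the remainder has mean absolute value at most $h_tLM_{m,t}$. Hence
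$$h\sqrt V\lesssim\mathbb E|y^j_{m,t}|+\mathbb E|y^{j+\tau'}_{m,t}|+M_{m,t}.$$
Averaging over $j\le\tau'$ bounds the first term of (17). For the second, use $\mathbb E|y^j_{m,t}-y_{m,t}|\lesssim h\sqrt V+hLM_{m,t}$ and average over $j\le\tau$.

*Step 4.2: Movement over a block.* Let $t\in I_T$. If client $m$ does not recover in the preceding block, then $y_{m,t-\ell}-y_{m,t}$ equals $Q_m$ plus the sampled $G$-terms. This event has probability at least $1/2$ and is independent of $Q_m$. By (12), (16), (17) and Proposition 1,
$$h\psi_m\lesssim M_{m,t}+M_{m,t-\ell}+hL\sum_{l=t-\ell}^{t-1}(M_{m,l}+\bar M_l).$$
Multiply by $c_m$, average over $m$, and sum over $t\in I_T$. We have $hL\ell\le1$, and (15) gives $\bar c\,\bar M_l\le2\operatorname{avg}_mc_mM_{m,l}$. Therefore
$$\frac{n\delta h\Lambda}\kappa\lesssim\sum_{t\in J}\operatorname{avg}_mc_mM_{m,t}.$$
By (16), (6) and (7), $M_{m,t}\le2W_{m,t}+Cc_m(h\psi_m+B)$. By (15) and $c_m\le\delta$, we have $\operatorname{avg}_mc_m^2(h\psi_m+B)\lesssim\delta^2B/\kappa$. Thus
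$$\sum_{t\in J}\operatorname{avg}_mc_mW_{m,t}\ge\frac n\kappa\big(c\delta h\Lambda-C\delta^2B\big). \tag{18}$$

*Step 4.3: The resulting bias.* By (16),
$$\mathbb Er^x_{t+1}=(1-\mu h_t)\mathbb Er_t^x+\frac{Lh_t}4\operatorname{avg}_mc_mW_{m,t}-\mu h_t\operatorname{avg}_{m,j}\mathbb E(x^j_{m,t}-r_t^x).$$
Unroll this recursion. The middle terms are nonnegative, so we may discard those with $t\notin J$. Using (7), (11), (18) and $Lhn=16\kappa$,
$$\|r_T\|\ge\mathbb Er_T^x\ge c\delta h\Lambda-C(\delta^2+\varepsilon)B. \tag{19}$$

**Step 5: Combining the bounds.** Let $\mathcal E$ be the larger value of $\|\theta_{i,T}\|$ over the problems of Steps 3 and 4. By (13), (14) and (19),
$$\delta B\le C\mathcal E+C(\delta^2+\varepsilon)B.$$
Fix an absolute $\delta$ with $C\delta\le1/4$. Since $\varepsilon\le16/C_0+C_0^{-1/2}$, a large $C_0$ ensures $C\varepsilon\le\delta/4$. Then $B\lesssim\mathcal E$, and (13) gives $h\psi_i\lesssim\mathcal E$. $\square$

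### C.2 Proofs of the corollaries

**Corollary 1.** Here $\varepsilon^2\lesssim1/\kappa$. Summing (5) over $I_T$ and using (6) shows that the average of $P_t$ over $I_T$ is at most $C\mu B_T^2$. Smoothness gives $\mathbb EF(\theta_{i,t})-F^*\le2P_t+LD_{i,t}$. By (7), $LD_{i,t}\lesssim Lh_T^2\psi_{i,T}^2+\mu B_T^2$ on $I_T$. This proves the upper bound.

For the lower bound, let $\mathcal L$ be the worst-case average loss with $\Delta_0=0$. Every $t\in I_T$ satisfies $t\ge3\alpha$. The weights $c_m$ defined at $T$ also satisfy (15) at time $t$. So the proof of Theorem 2 applies at all these times with the same two problems. Strong convexity then gives $\mathcal L\gtrsim\mu B_T^2$.

Next apply (13) at each $t\in I_T$ to $F_m=\frac L2|\theta|^2+z_my$. This gives $Lh_T^2\psi_{i,T}^2\lesssim\mathcal L+\mu B_T^2\lesssim\mathcal L$. $\square$

**Corollary 2.** By (1) and Lemma B.1(b), $\frac12\sqrt\kappa\,\bar\psi\le\Lambda\le\kappa\bar\psi$. With the other parameters fixed, $\psi_{i,T}^2+\Lambda_T^2$ therefore has order $q_T^{-2}$ if $\omega=1$, and order $q_T^{-1}$ if $\omega=0$. Apply Theorems 1 and 2, noting that $n_Tq_T\ge C_0\kappa$. $\square$

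## D Proof of Theorem 3

Constants in this proof may depend on the problem and on $N$. We keep the notation $h=\tau\eta_t$ and $g_m=-hU_m$. Let $\theta_m^\circ$ be the claimed limit of client $m$, and put $u_m=\nabla F_m(\theta_{m,t})$. Define
$$\Phi_t=\sum_m\big(F_m(\theta_{m,t})-F_m(\theta_m^\circ)\big),\qquad A_t=\sum_mb_m|u_m|^2+N|\bar u|^2.$$

**Step 1: Comparing the two quantities.** The members of $\mathcal C$ always hold the same model. Strong convexity of $\sum_{m\in\mathcal C}F_m$ and of each remaining $F_m$ gives
$$\frac\mu2\sum_m|\theta_{m,t}-\theta_m^\circ|^2\le\Phi_t\le\frac1{2\mu}\Big(\sum_{m\notin\mathcal C}|u_m|^2+\Big|\sum_{m\in\mathcal C}u_m\Big|^2\Big). \tag{20}$$
Outside $\mathcal C$ we have $b_m>0$. Also $\sum_{m\in\mathcal C}u_m=N\bar u-\sum_{m\notin\mathcal C}u_m$. Hence $A_t\ge c\Phi_t$ for some $c>0$.

**Step 2: Descent.** By (20), $|u_m|^2\le C(1+\Phi_t)$. Let $\mathbb E_t$ denote expectation given the past. Once $hL$ is small, summing the local steps gives
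$$\max_j\mathbb E_t|\theta^j_{m,t}-\theta_{m,t}|^2\le Ch^2(1+\Phi_t).$$
Consequently $\mathbb E_t|U_m|^2\le C(1+\Phi_t)$ and $|\mathbb E_tU_m-u_m|\le Ch(1+\Phi_t)^{1/2}$. Smoothness and Proposition 1 yield
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-h\sum_m\langle u_m,\ b_mu_m+(1-b_m)\bar u\rangle+Ch^2(1+\Phi_t).$$
The sum equals $A_t-\sum_mb_m\langle u_m,\bar u\rangle$. It is at least $A_t/2$, because $b_m\langle u_m,\bar u\rangle\le\frac12b_m|u_m|^2+\frac12|\bar u|^2$.

**Step 3: The limit.** For all large $t$,
$$\mathbb E\Phi_{t+1}\le(1-ch_t/4)\,\mathbb E\Phi_t+Ch_t^2.$$
These expectations are finite because the gradients grow at most linearly. Since $h_t\to0$ and $\sum_th_t=\infty$, we obtain $\mathbb E\Phi_t\to0$. The left inequality of (20) completes the proof. $\square$
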